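# A Short Correctness Proof for the Symbolic Operators of Abstract Subgoal Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Konidaris, Kaelbling, and Lozano-Pérez (2014) compile abstract subgoal options into PDDL operators, and show that each operator computes exactly the set of states its option can reach. We give a simpler proof. A symbolic state is read as a program of assignments, an option appends assignments to it, and the operator removes those that have been overwritten. The proof covers every symbolic state in which no two true symbols share a variable. This is the invariant of the original construction, and we prove it along the way. We take the operators as the original proof uses them, without a side condition that appears in their printed definition. Small examples show that the theorem fails if the invariant is dropped or the side condition is enforced.

## Introduction

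A planner can reason symbolically about a continuous environment only if its operators keep track of what the agent's controllers do. Konidaris, Kaelbling, and Lozano-Pérez (2014), henceforth KKL, showed how to derive such operators from the controllers themselves. Their Theorem 1 reduces plan feasibility to preconditions and images. Their Theorem 2, the main technical result, concerns *abstract subgoal options*, which reset some state variables and preserve the rest. It states that the successor computed by their operator names exactly the image of the current set of states.

KKL's proof distributes a projection over an intersection, sorts the resulting terms into three classes, and matches the classes with the operator's effects. The first step is false for general sets. To justify it, one needs a lemma about sets defined over disjoint variables, and the invariant that true symbols never overlap. KKL state this invariant just after the theorem, without proof.

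We avoid that calculation by reading each symbol as an assignment instead of a test. The theorem then follows from one observation: *a value that is later overwritten need not be written*. We keep KKL's vocabulary and grounding scheme, use their operators as their proof does, and rely on no earlier results.

## Background and Setting

### Semi-Markov Decision Processes

Let $V$ be a finite set of state variables, $S\subseteq\mathbb{R}^V$ the state space, and $O$ a finite set of options (Sutton, Precup, and Singh 1999). Option $o$ can be started from the states in its *initiation set* $I_o\subseteq S$. The *image* $\mathrm{Im}(Z,o)$ consists of the states in which $o$ can terminate when started in $Z\cap I_o$. As in KKL, "can" refers to positive transition probability or density. Rewards and durations play no role.

### High-Level Planning

A planning model has finitely many propositions and operators. An operator applies when all the propositions in its precondition are true. It then deletes some propositions and adds others, in that order. PDDL also allows these effects to be conditional on the current state.

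## Symbols and Plans

An *assignment* gives values to some of the variables. We write $x[a]$ for the vector $x\in\mathbb{R}^V$ after assignment $a$ has been written into it. We write $a|K$ for the part of $a$ that concerns variables in $K$.

**Definition 1.** A *symbol* $\sigma$ with *scope* $A\subseteq V$ is a nonempty set of assignments to $A$. Its *grounding* is $\mathcal{G}(\sigma)=\{s\in\mathbb{R}^V : s|A\in\sigma\}$. Its *restriction* to $K$ is the symbol $\sigma|K=\{a|K : a\in\sigma\}$, with scope $A\cap K$.

Restricting to $K$ is what KKL call projecting out the variables not in $K$. There is one symbol with empty scope. It holds everywhere, and we denote it $\top$.

**Definition 2.** A *descriptor* $P$ is a finite set of symbols, namely those currently true. Its grounding is $\mathcal{G}(P)=\bigcap_{\sigma\in P}\mathcal{G}(\sigma)$. It is *disjoint* if its symbols have pairwise disjoint scopes.

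**Definition 3.** A plan $(o_1,\dots,o_m)$ is *feasible* from $Z\subseteq S$ if, for each $j\le m$, every execution of its first $j-1$ options from $Z$ ends in $I_{o_j}$.

Following KKL, a plan may end with a goal $g\subseteq S$, regarded as an option that has initiation set $g$ and changes nothing.

## Symbols for Propositional Planning

We include the first theorem for completeness. The forward direction is KKL's argument. The converse is a precise form of their informal necessity claim.

**Theorem 1.** *The initiation sets and the image operator determine which plans are feasible. Conversely, they are determined by the feasibility of plans with arbitrary start sets and goals.*

*Proof.* Put $Z_0=Z$ and $Z_j=\mathrm{Im}(Z_{j-1},o_j)$. By induction, $Z_j$ is the set of states in which an execution of the first $j$ options can end. So the plan is feasible iff $Z_{j-1}\subseteq I_{o_j}$ for all $j$.

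Conversely, $s\in I_o$ iff the plan $(o)$ is feasible from $\{s\}$. For such $s$, we have $s'\in\mathrm{Im}(\{s\},o)$ iff $o$ followed by the goal $S\setminus\{s'\}$ is infeasible from $\{s\}$. All other images are unions of these. $\square$

### Abstract Subgoal Options

**Definition 4.** An *abstract subgoal option* $o$ has a *mask* $M_o\subseteq V$ and an *effect symbol* $E_o$ with scope $M_o$, such that

$$\mathrm{Im}(\{s\},o)=\{s[e] : e\in E_o\}\qquad\text{for all } s\in I_o .$$

Thus the option leaves the unmasked variables alone, and its possible results on the masked variables do not depend on where it starts. Each part of a partitioned option counts as a separate option.

### Constructing a PDDL Domain Description

Assume from now on that every option is an abstract subgoal option. We first restate KKL's construction.

**Defining Factors.** Two variables belong to the same *factor* if they lie in exactly the same masks. Every mask and its complement are therefore unions of factors.

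**Building the Symbol Set.** KKL repeatedly split a factor off $E_o$ whenever the set is the Cartesian product of its restrictions to that factor and to the remaining variables. This yields

$$E_o=\varepsilon_1\times\cdots\times\varepsilon_\ell ,$$

where the scopes of the *components* $\varepsilon_j$ are unions of factors and partition $M_o$. Any such decomposition will serve, including the one with $\ell=1$.

The vocabulary consists of all restrictions of components to unions of factors. To plan from an arbitrary nonempty start set $Z$, we also include $Z$, as a symbol with scope $V$, and its restrictions to unions of factors. The vocabulary is finite, and it is closed under such restrictions because $(\sigma|K)|L=\sigma|(K\cap L)$.

**Constructing Operator Descriptions.** Let $K=V\setminus M_o$. The operator for $o$ does the following:

1. It adds the components of $E_o$.
2. It deletes each true symbol whose scope lies within $M_o$.
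3. It replaces each true symbol $\sigma$ whose scope meets both $M_o$ and $K$ by $\sigma|K$.

An untouched symbol has $\sigma|K=\sigma$, and one deleted by rule 2 has $\sigma|K=\top$. So, apart from $\top$, the successor of $P$ is

$$P'=\{\sigma|K : \sigma\in P\}\cup\{\varepsilon_1,\dots,\varepsilon_\ell\}. \tag{1}$$

KKL also omit symbols that hold everywhere and merge symbols with equal groundings. Neither changes $\mathcal{G}(P)$ or $\mathcal{G}(P')$, since $\mathcal{G}(\sigma|K)$ depends only on $\mathcal{G}(\sigma)$ and contains it.

**Theorem 2.** *Let $o$ be an abstract subgoal option, and let $P$ be a disjoint descriptor with $\mathcal{G}(P)\subseteq I_o$. Then $P'$ is disjoint and*

$$\mathcal{G}(P')=\mathrm{Im}(\mathcal{G}(P),o).$$

*Proof.* Read a list of symbols as a program that starts from any vector and writes one assignment from each symbol in turn. Its possible outputs are

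$$\mathrm{Run}(\sigma_1,\dots,\sigma_k)=\{x[a_1]\cdots[a_k] : x\in\mathbb{R}^V,\ a_i\in\sigma_i\}.$$

When the scopes are disjoint, this set is the grounding of $\{\sigma_1,\dots,\sigma_k\}$. Indeed, no write disturbs another, so every output satisfies every symbol. Conversely, a vector satisfying every symbol is output by starting from it and writing back its own values.

Let $P=\{\sigma_1,\dots,\sigma_k\}$. The scopes of the $\sigma_i|K$ are disjoint subsets of $K$, and those of the $\varepsilon_j$ partition $M_o$, so $P'$ is disjoint. Now

$$\begin{aligned}
\mathrm{Im}(\mathcal{G}(P),o)
&=\mathrm{Run}(\sigma_1,\dots,\sigma_k,\ \varepsilon_1,\dots,\varepsilon_\ell)\\
&=\mathrm{Run}(\sigma_1|K,\dots,\sigma_k|K,\ \varepsilon_1,\dots,\varepsilon_\ell)
=\mathcal{G}(P').
\end{aligned}$$

The first equality is Definition 4: executing $o$ writes one assignment from each $\varepsilon_j$. These writes cover $M_o$, so replacing each earlier write $a_i$ by $a_i|K$ leaves the output unchanged. That is the second equality. The third holds because the scopes are disjoint. $\square$

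It remains to attach preconditions. For each disjoint descriptor $Q$ over the vocabulary with $\mathcal{G}(Q)\subseteq I_o$, make a copy of the operator with precondition $Q$. Some copy applies at a disjoint $P$ iff $\mathcal{G}(P)\subseteq I_o$. In one direction, $Q\subseteq P$ implies $\mathcal{G}(P)\subseteq\mathcal{G}(Q)$. In the other, take $Q=P$. A goal is handled as an option with empty mask.

**Corollary 1.** *For abstract subgoal options and nonempty $Z\subseteq S$, a plan is feasible from $Z$ iff it is executable in this finite model from the descriptor $\{Z\}$. Any disjoint descriptor over the vocabulary with grounding $Z$ may replace $\{Z\}$.*

*Proof.* By Theorem 2 and induction, the descriptor after $j$ applicable operators is disjoint and has grounding $Z_j$. The next operator therefore applies iff $Z_j\subseteq I_{o_{j+1}}$, which is the test in Theorem 1. $\square$

## Planning in a Two-Variable Domain

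A small domain illustrates the proof and explains the two ways our statement differs from the printed one. Let $S=\mathbb{R}^2$, with variables $x$ and $y$, and four options:

| Option | Initiation set | Effect |
|---|---|---|
| $o_1$ | $S$ | $(x,y):=(0,0)$ or $(1,1)$ |
| $o_2$ | $S$ | $y:=0$ |
| $o_3$ | $S$ | $x:=0$ |
| $o_4$ | $x=0$ | $y:=1$ |

Executing $o_1$ and then $o_2$ runs the program "$(x,y):=(0,0)$ or $(1,1)$; $y:=0$". Removing the overwritten value leaves "$x:=0$ or $1$; $y:=0$". This is the descriptor $\{x\in\{0,1\},\ y=0\}$ that equation (1) produces.

**Disjointness cannot be dropped.** KKL's theorem does not list their invariant as a hypothesis, but it needs it. The descriptor $\{E_{o_1},\ y=0\}$ has grounding $\{(0,0)\}$, which is its own image under $o_2$. Its successor is $\{x\in\{0,1\},\ y=0\}$, whose grounding also contains $(1,0)$. The hypothesis costs nothing in planning, because $\{Z\}$ is disjoint and the operators preserve disjointness.

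**The printed side condition cannot be enforced.** As printed, KKL's rules 2 and 3 affect only symbols whose groundings are contained in $I_o$. Apply $o_4$ at $\{x=0,\ y=0\}$, which is reached by executing $o_3$ and $o_2$. The grounding of $y=0$ is not contained in $I_{o_4}$, so that symbol would survive alongside $y=1$. The successor would have an empty grounding, although the image is $\{(0,1)\}$. KKL's proof applies the rules to all true symbols, as we do. The account by Oddi et al. (2019) also omits the side condition.

## Related Work

The construction and the statements of both theorems, apart from the clarifications above, are due to KKL. Their journal article (Konidaris, Kaelbling, and Lozano-Pérez 2018) presents the construction again and extends it from sets to distributions. To our knowledge its argument for sets is the same projection calculation, though our step-by-step comparison is with the 2014 text. Ahmetoglu et al. (2025) give conditions under which factored options yield factored abstract states that represent distributions. Oddi et al. (2019) and Pacheck et al. (2022) apply the construction to robots. We know of no other proof of Theorem 2.

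The question of when a set of possible states can be updated one conjunct at a time also arises in logical filtering (Amir and Russell 2003).

The fact behind our proof is old. Merging successive assignments is one of the laws of programming of Hoare et al. (1987). Removing an overwritten assignment is the compiler optimization known as dead-store elimination, and Kozen and Patron (2000) give equational proofs of such optimizations. Our contribution is to recognize KKL's operator as an instance of it.

## Discussion and Conclusions

KKL's printed proof is already brief, so the saving is best measured against that proof with its missing steps supplied. Ours needs no lemma on distributing projection over intersection, no projection formula for the image, and no classes of indices. It establishes the invariant in one sentence. The three effect types appear only in deriving equation (1), and factors serve only to specify the vocabulary.

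The proof also shows why the operator has the effects it does. Rule 1 records what the option writes, and rules 2 and 3 discard what it overwrites.
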